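# The Number of Control Updates Needed for Collision-Free Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many control updates $N$ agents need to reach a formation in dimension $D\in\{2,3\}$ when their speed is bounded and all pairs must stay a fixed distance apart. Let the agents update $k$ times each, using $M$ distinct instants in total. Let the deadline be $KN^{1/D}$, with $K\ge2$, and let it exceed a constant multiple of the size of the workspace. For almost every assignment of agents to starting points, $k\log(KM/k)$ must be at least of order $\log N$. This holds for every distance-based formation on a connected graph and every controller whose motion between updates is polynomial of bounded degree. For single integrators and safe targets, a centrally computed schedule attains the bound once $k$ exceeds a constant. Hence a team of constant density that updates synchronously and finishes in time of optimal order needs $\Theta(\log N)$ updates per agent. We give a distributed event-triggered controller that needs only $O(1)$. It uses a common frame and clock but no communication, is always safe, and succeeds with high probability. Finally, at constant density, a safety filter that stays within distance $r$ of a straight-line nominal motion needs $\Omega(N^{1/D}/r^2)$ updates per agent for almost every assignment.

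## I. Introduction

Event-triggered control changes an input only when a condition on the state calls for it [2], [3]. In a multi-agent system the condition may be centralized, so that all agents update together, or distributed, so that each agent has its own update times [4], [5]. Both options have been studied for distance-based formations [6]. Whether they improve on periodic sampling in large teams is delicate. In a noisy consensus problem, for example, time triggering can outperform event triggering once there are enough agents [7].

Psomiadis and Tsiotras [1] combined a distributed event-triggered distance-based controller with barrier certificates [8], aiming to reach a formation safely with few control updates. They prove local convergence of the nominal controller and measure the savings experimentally. The outcome depends on the baseline. In their Table I, event triggering uses about a fifth as many updates as fast periodic sampling, but about twice as many as slow periodic sampling with a comparable error. This raises the question of how many updates the task itself requires, and whether distributed triggering can beat every synchronous controller.

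Related work in motion planning mostly optimizes other costs. Well-separated labeled robots can be rearranged in time of optimal order [9], [10], and there are decentralized planners with distance guarantees [11]. These results do not optimize the number of velocity changes. Moves have been counted when disks are relocated one at a time [12], [13], and bends have been counted in packet routing on meshes [14]. We know of no earlier lower bound on updates per agent that grows with $N$ and applies to arbitrary simultaneous motion in free space.

The main contribution of this paper is such a bound, together with a matching construction (Theorems 1 and 3). The table gives the consequences for a team of constant density that must finish in time $O(N^{1/D})$. The lower bounds hold for almost every assignment of agents to starting points.

| Class of controllers | Updates per agent |
|---|---|
| Within distance $r$ of a straight-line nominal motion | $\Omega(N^{1/D}/r^2)$ (Theorem 2) |
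| Periodic, or event-triggered with common update times | $\Theta(\log N)$ (Theorems 1 and 3) |
| Distributed event-triggered, with a common frame and clock | $\Theta(1)$ (Theorem 4) |

Without the safety constraint, a single straight move would suffice in every row. The differences are therefore caused by collision avoidance. All results are asymptotic, and we have not optimized the constants.

The key step is Lemma 1. It shows that, at constant density, simultaneous collision-free motion between two updates can be described with $O(1)$ bits per agent, although the inputs are real vectors. Its proof adapts the Kleitman–Winston method for counting independent sets [15], [16]. Our constructions use the Clos–Beneš factorization of permutations [17], the assignment argument of Turpin, Michael and Kumar [18], and the random intermediate destinations of Valiant and Brebner [19].

## II. Notation and Preliminaries

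Bold symbols denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_1,\dots,\mathbf e_D$ are the coordinate vectors. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $D$ and on the degree $p$ defined below.

We use two classical facts. König's theorem states that the edges of an $m$-regular bipartite multigraph can be partitioned into $m$ perfect matchings. The Remez inequality [20] implies that, for a real polynomial $f$ of degree at most $p$ and a set $S\subseteq[0,1]$ of measure $\mu>0$,

$$\max_{[0,1]}|f|\le(4/\mu)^p\sup_S|f|. \tag{1}$$

## III. Problem Formulation

Consider $N\ge2$ agents with positions $\mathbf x_i\in\mathbb R^D$, where $D\in\{2,3\}$. Choose units in which the safety distance $\delta_{\min}$ and the maximum speed both equal $1$. A configuration is *safe* if $\|\mathbf x_i-\mathbf x_j\|\ge1$ for all $i\ne j$, whether or not $i$ and $j$ are neighbors.

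As in [1], a formation is given by a connected graph $G=(V,E)$ on the agents and desired distances $\widetilde\delta_{ij}$. We do not assume rigidity. A configuration *reaches the formation* if

$$\big|\,\|\mathbf x_i-\mathbf x_j\|-\widetilde\delta_{ij}\big|\le1,\qquad (i,j)\in E. \tag{2}$$

The tolerance lets the lower bound cover controllers that converge only asymptotically. Our controllers reach any prescribed safe realization $\mathbf y$ of the formation exactly.

The starting points $\mathbf q_1,\dots,\mathbf q_N$ form an arbitrary safe configuration in $[0,L]^D$, with $L\ge1$. A *labeling* is a permutation $\pi$, and it specifies $\mathbf x_i(0)=\mathbf q_{\pi(i)}$.

An *execution of degree* $p\ge1$ is a continuous motion on $[0,T]$ that is always safe, has speeds at most $1$, and has the following form. Each agent has finitely many *update times* in $[0,T)$, including $0$. They divide its trajectory into *pieces*, each of which is a polynomial in $t$ of degree at most $p$. The model $\dot{\mathbf x}_i=\mathbf u_i$ of [1], with the input held between updates, has $p=1$. Double integrators have $p=2$.

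An execution has *budget* $(k,M)$, where $1\le k\le M$, if it has at most $kN$ updates in total and they occur at no more than $M$ distinct instants. The instants may depend on the state in any way. An execution is *synchronous* if all agents have the same update times, in which case we take $k=M$. Periodic control and centralized event-triggered control are both synchronous.

We measure the slack in the deadline by

$$K=\max\{2,\;T/N^{1/D}\}.$$

The problem is to find the budgets with which the formation can be reached at time $T$.

## IV. Lower Bounds on Control Updates

### A. Counting Collision-Free Motions

Let $Q$ be a cube of side $R\ge1$. Partition it into $\nu=\lceil4R\rceil^D$ congruent *cells*, each of diameter less than $1/2$.

Consider the polynomial curves $\gamma:[0,1]\to Q$ of degree at most $p$, with the distance $\|\gamma-\gamma'\|_\infty=\max_t\|\gamma(t)-\gamma'(t)\|$. Fix a maximal set $\Gamma$ of such curves with pairwise distances greater than $1/5$. This set is finite, and every curve has a *rounding* in $\Gamma$ at distance at most $1/5$.

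Two distinct curves of $\Gamma$ *conflict* if $\|\gamma(t)-\gamma'(t)\|\le1/2$ for some $t$. A subset of $\Gamma$ is *free* if it contains no conflicting pair. If several curves stay at least $1$ apart, their roundings stay at least $3/5$ apart. The roundings are therefore distinct and form a free set.

**Lemma 1.** *Let $\kappa=1+p(p+1)D$. For $0<w\le1$,*

$$\sum_{I\subseteq\Gamma\text{ free}}w^{\kappa|I|}\le\exp(C\nu w). \tag{3}$$

*In particular, for $1\le m\le\nu$ there are at most $(C\nu/m)^{\kappa m}$ free sets of size $m$.*

*Proof.* Put $d=(p+1)D$ and $\theta=1/(pd)$, so that $\kappa=1+1/\theta$.

*Step 1: large sets have many conflicts.* Let $A\subseteq\Gamma$ have size $\lambda\nu$, with $\lambda\ge2\cdot11^d$. We show that some curve of $A$ conflicts with at least $c_1\lambda^{1+\theta}$ others in $A$, for a constant $c_1>0$.

Let $\mu(\gamma,\gamma')$ be the measure of $\{t:\|\gamma(t)-\gamma'(t)\|\le1/2\}$. At each time, the Cauchy–Schwarz inequality gives at least $|A|^2/\nu=\lambda|A|$ ordered pairs of curves of $A$ in a common cell, counting equal pairs. Integrating over time, we find $\gamma\in A$ with

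$$\sum_{\gamma'\in A}\mu(\gamma,\gamma')\ge\lambda. \tag{4}$$

Define $r\ge1$ by $(11r)^d=\lambda/2$. The curves lie in a normed space of dimension $d$, in which the balls of radius $1/10$ about the elements of $\Gamma$ are disjoint. By comparing volumes, at most $(10r+1)^d\le\lambda/2$ elements of $\Gamma$ are within distance $r$ of $\gamma$. They contribute at most $\lambda/2$ to (4).

If $\|\gamma-\gamma'\|_\infty>r$, apply (1) to the component of $\gamma-\gamma'$ along a direction in which this maximum is attained. This gives $\mu(\gamma,\gamma')\le4r^{-1/p}$. Hence at least $\lambda r^{1/p}/8=c_1\lambda^{1+\theta}$ such curves have $\mu(\gamma,\gamma')>0$, and all of them conflict with $\gamma$.

*Step 2: induction.* For a large constant $C_1\ge2\cdot11^d$, put $\xi=w^\kappa$ and $\lambda_0=C_1w^{-1/\theta}$. Then $\xi\lambda_0=C_1w$ and $\xi\lambda_0^{1+\theta}=C_1^{1+\theta}$. Define

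$$f(m)=\xi\min\Big\{1,\Big(\frac{m}{\lambda_0\nu}\Big)^{-1-\theta/2}\Big\},\qquad F(m)=\sum_{j=1}^m f(j).$$

Let $Z(A)$ be the sum of $\xi^{|I|}$ over the free subsets $I$ of $A$. We prove $Z(A)\le e^{F(|A|)}$ by induction on $m=|A|$. The case $m=0$ is immediate.

Choose $\gamma\in A$ with the largest number $\Delta$ of conflicts in $A$. A free set either omits $\gamma$, or contains $\gamma$ and omits these $\Delta$ curves. Since $f$ is nonincreasing,

$$Z(A)\le e^{F(m-1)}+\xi e^{F(m-1-\Delta)}\le e^{F(m-1)}\big(1+\xi e^{-\Delta f(m)}\big).$$

It suffices to show that $\xi e^{-\Delta f(m)}\le f(m)$. Put $s=m/(\lambda_0\nu)$. If $s\le1$, this holds because $f(m)=\xi$. If $s>1$, Step 1 gives

$$\Delta f(m)\ge c_1C_1^{1+\theta}s^{\theta/2}\ge(1+\theta/2)\log s$$

for $C_1$ large enough, which is the required inequality.

Finally, $F(m)\le\int_0^\infty f=\xi\lambda_0\nu(1+2/\theta)\le C\nu w$, which proves (3). Taking $w=m/\nu$ gives the last assertion. ∎

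**Remark 1:** When $\nu=O(N)$, there are only $C^N$ free sets of size $N$. Without the safety constraint, the number of subsets of that size can be at least $N!$, which is enough to encode every labeling.

### B. Arbitrary Controllers

**Theorem 1.** *Let $G$ be connected, let the desired distances and the safe starting points in $[0,L]^D$ be arbitrary, and let $T\ge L$. There is $c=c(D,p)>0$ such that, if*

$$k\log(KM/k)\le c\log N, \tag{5}$$

*then at most a fraction $N^{-N/(2D)}$ of the labelings admit an execution of degree $p$ and budget $(k,M)$ that reaches the formation at time $T$.*

*Proof.* All trajectories lie in $Q=[-T,2T]^D$. For this cube, $N\le\nu\le CK^DN$.

*Step 1: encoding.* By adding unused instants, assume that the updates occur among $0=t_0<\dots<t_{M-1}$, and put $t_M=T$. For $0\le a<b\le M$, take the pieces that start at $t_a$ and end at $t_b$. Rescale their time interval to $[0,1]$, and let $I_{ab}$ be the set of their roundings. These pieces are simultaneous and belong to different agents, so $I_{ab}$ is free. Moreover,

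$$\sum_{a<b}|I_{ab}|\le kN,\qquad\sum_{a<b}(b-a)|I_{ab}|=MN. \tag{6}$$

Call the family $(I_{ab})$ the *record*. It contains neither the labels of the agents nor the values $t_a$.

We claim that the record and the list of cells containing $\mathbf x_1(T),\dots,\mathbf x_N(T)$ determine $\pi$. The first piece of the agent starting at $\mathbf q_j$ is the only element of the sets $I_{0b}$ that starts within $1/5$ of $\mathbf q_j$. Suppose that one of its pieces has been identified in $I_{ab}$, with $b<M$. Its next rounded piece starts within $2/5$ of the end of this one. By safety at time $t_b$, every other rounded piece starting at index $b$ starts at least $3/5$ away.

We can thus follow each starting point through a chain of pieces to index $M$. The chain of agent $i$ ends within $1/5$ of the cell of $\mathbf x_i(T)$. Every other chain ends at least $1-1/2-1/5=3/10$ from that cell. This identifies the labels and proves the claim.

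*Step 2: counting records.* Put

$$w_0=\frac{Nk^2}{\nu M^2}\le1,\qquad w_{ab}=w_0\,e^{-(b-a)k/M}.$$

Give a record the weight $\prod_{a<b}w_{ab}^{\kappa|I_{ab}|}$. By (6), each record has weight at least $(w_0/e)^{\kappa kN}$. By Lemma 1, the total weight is at most

$$\exp\Big(C\nu\sum_{a<b}w_{ab}\Big)\le\exp\big(C\nu w_0M^2/k\big)=\exp(CkN).$$

Since $1/w_0\le CK^D(M/k)^2$ and $KM/k\ge2$, there are at most $\exp\big(CkN\log(KM/k)\big)$ records.

*Step 3: counting final cells.* Root a spanning tree of $G$. The root has at most $\nu$ possible cells. Given the cell of a parent, (2) confines the cell of its child to a spherical shell of thickness $4$. The radius of the shell is $O(T)$, since otherwise (2) cannot hold in $Q$. The shell therefore contains at most $CT^{D-1}$ cells. Using $T\le KN^{1/D}$, the number of lists is at most

$$\nu\,(CT^{D-1})^{N-1}\le(CK^D)^N N^{N-N/D}.$$

Multiply the two counts and divide by $N!\ge(N/e)^N$. The fraction of labelings that admit an execution is at most

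$$\exp\big(CkN\log(KM/k)\big)\,N^{-N/D}.$$

For small $c$, condition (5) bounds this by $N^{-N/(2D)}$. ∎

**Remark 2:** Theorem 1 concerns trajectories and does not restrict how they are generated. It allows global information, unlimited communication and computation, and randomization. It also covers nonrigid graphs, such as the cycle used in [1], provided that all pairs of agents are kept safe.

### C. Minimally Invasive Collision Avoidance

A safety filter is designed to change a nominal controller as little as possible [1], [8]. We show that staying close to the nominal motion can be expensive. Consider

$$\bar{\mathbf x}_i(t)=(1-\varphi(t))\,\mathbf q_{\pi(i)}+\varphi(t)\,\mathbf y_i, \tag{7}$$

where $\varphi:[0,T]\to[0,1]$ is continuous and nondecreasing, $\varphi(0)=0$, and $\varphi(T)\ge1/2$. Proportional go-to-goal control produces motion of this form. So does displacement-based formation control on the complete graph, when $\mathbf y$ has the same centroid as the starting points.

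**Theorem 2.** *Let $\mathbf q$ and $\mathbf y$ be safe configurations in $[0,L]^D$, where $L\le K_0N^{1/D}$, and let $1\le r\le L$. There is $c=c(D,p,K_0)>0$ such that the following holds for all but a fraction $2^{-N}$ of the labelings. For any $T$ and $\varphi$, every execution of degree $p$ in which at least half of the agents satisfy $\|\mathbf x_i(t)-\bar{\mathbf x}_i(t)\|\le r$ for all $t$ has on average at least $cN^{1/D}/r^2$ updates per agent.*

*Proof.* Constants may now depend on $K_0$. Every agent updates at time $0$, so we may assume $cN^{1/D}/r^2>1$. Put $k=\lceil cN^{1/D}/r^2\rceil\le2cN^{1/D}/r^2$. We count the labelings that admit such an execution with at most $kN$ updates.

Divide the time during which $\varphi$ rises from $0$ to $1/2$ into $4k$ windows, in each of which it rises by $1/(8k)$. Some window has at most $N/4$ updates in its interior. Hence $m=\lceil N/4\rceil$ agents stay within $r$ of (7) and do not update inside that window. Their motions in the window lie in $Q=[-L,2L]^D$ and round to a free set $I$ of size $m$. Since $N\le\nu\le CN$, Lemma 1 leaves at most $C^m$ choices for $I$.

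Let $\varphi_0<\varphi_1\le1/2$ be the values of $\varphi$ at the ends of the window. They are determined by its index. If $\mathbf v_0,\mathbf v_1$ are the corresponding nominal positions of agent $i$, then

$$\mathbf y_i=\frac{(1-\varphi_0)\mathbf v_1-(1-\varphi_1)\mathbf v_0}{\varphi_1-\varphi_0},\qquad\mathbf q_{\pi(i)}=\frac{\mathbf v_0-\varphi_0\mathbf y_i}{1-\varphi_0}.$$

A curve of $I$ determines $\mathbf v_0$ and $\mathbf v_1$ to within $2r$, and hence $\mathbf y_i$ to within $32kr$. Since $\mathbf y$ is safe, there are at most $C(kr)^D$ possibilities for $i$. Given $i$, the curve determines $\mathbf q_{\pi(i)}$ to within $4r$, which leaves at most $Cr^D$ possibilities for $\pi(i)$.

The number of labelings is therefore at most $4k\,(Ck^Dr^{2D})^m(N-m)!$. Since $N!/(N-m)!\ge(N/e)^m$, their fraction is at most $4k\,(Cc^D)^m$. For small $c$ we have $4k\le4N\le16^m$, and the fraction is at most $16^{-m}\le2^{-N}$. ∎

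## V. Controllers That Attain the Bound

In this section the agents are single integrators with piecewise-constant inputs.

### A. A Schedule for Every Budget

**Theorem 3.** *There is $C=C(D)$ with the following property. Let $\mathbf x(0)$ and $\mathbf y$ be safe configurations in $[0,L]^D$, let $T\ge CL$, and let the integers $k\le M$ satisfy*

$$k\ge C,\qquad k\log(KM/k)\ge C\log N. \tag{8}$$

*Then there is an execution of degree $1$ with $\mathbf x(T)=\mathbf y$ in which every agent updates at most $k$ times, and only at multiples of $T/M$.*

*Proof.* A *step* is a time interval during which every agent has constant velocity. Let $n$ be the least power of two with $n^D\ge N$. Then $2\le n<2N^{1/D}$, and $n=O(L)$ because $\mathbf x(0)$ is safe. Put $a=\lfloor T/(C_2n)\rfloor$, for a constant $C_2$ fixed below. If $C$ is large compared with $C_2$, then $a\ge5$ and $K=O(a)$. The *sites* are the points of $a\{0,\dots,n-1\}^D$.

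*1) Reaching the sites.* In one step, move every agent from $\mathbf x_i$ to $2\mathbf x_i$. Next choose distinct sites $\mathbf s_i$ that minimize $\sum_i\|2\mathbf x_i-\mathbf s_i\|^2$, and move there in one step. As in [18], exchanging two sites shows that $(\mathbf x_i-\mathbf x_j)^\top(\mathbf s_i-\mathbf s_j)\ge0$. At fraction $t$ of this step, the squared distance between two agents is thus at least $4(1-t)^2+a^2t^2\ge2$.

The same two steps, reversed, lead from some sites to $\mathbf y$. After placing fictitious agents on the empty sites, it remains to carry out a permutation of the sites.

*2) Factoring the permutation.* Let $b\ge2$ be the largest power of two not exceeding $\max\{a/2,M/k\}$. Then $KM/k=O(b^2)$, so $\log b\ge c\log(KM/k)$. Write each coordinate in $\{0,\dots,n-1\}$ with $\ell=\lceil\log n/\log b\rceil$ digits in base $b$, where the leading digit has base $n/b^{\ell-1}$. By (8), for large $C$,

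$$16D\ell\le k. \tag{9}$$

We recall the Clos–Beneš argument [17]. Given a permutation of a product $A\times A'$, join the initial $A'$-coordinate of each element to its final one. This gives an $|A|$-regular bipartite multigraph, which splits into perfect matchings indexed by $A$. First change the $A$-coordinate of each element to the index of its matching. Then correct the $A'$-coordinates, and finally the $A$-coordinates. Each of these operations is a permutation.

Applying this recursively gives $2D\ell-1$ *rounds*. Each round permutes the sites by changing a single digit, and each digit is used at most twice.

*3) Carrying out a round.* Suppose that the digit has base $b'\le b$ and place value $\sigma$, and belongs to the axis $\mathbf e$. Each agent must move by $s\sigma a\,\mathbf e$, for its own integer $s$ with $|s|<b'$. Let $\mathbf e'$ be another coordinate vector. A *row* is a line of sites parallel to $\mathbf e$.

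*Case $b\le a/2$: separate lanes.* Use three steps, of durations $a$, $b'\sigma a$ and $a$. The agent moves by $(s+b')\mathbf e'$, then by $s\sigma a\,\mathbf e$, and then by $-(s+b')\mathbf e'$.

All lateral offsets lie in $[0,a-1]$, so agents of different rows stay at least $1$ apart. In the first and last steps, agents of the same row are at least $a$ apart along $\mathbf e$. In the middle step, they either have offsets differing by at least $1$ or have the same velocity.

*Case $b>a/2$: separate exit times.* Here $b\le M/k$. Use $2b'$ steps of duration $\sigma a$, numbered from $0$. An agent with $s=0$ rests. An agent with $s>0$ makes the following moves and then rests.

| Step | Displacement in the step |
|---|---|
| $0$ | $2\mathbf e'$ |
| $1,\dots,2s-1$ | $(\sigma a/2)\,\mathbf e$ |
| $2s$ | $(\sigma a/2)\,\mathbf e-\mathbf e'$ |
| $2s+1$ | $-\mathbf e'$ |

An agent with $s<0$ does the same with $|s|,-\mathbf e,-\mathbf e'$ in place of $s,\mathbf e,\mathbf e'$. All speeds are at most $1$.

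Offsets lie in $[-2,2]$ and $a\ge5$, so different rows stay at least $1$ apart. Step $0$ is safe within a row because the $\mathbf e$-coordinates do not change. In a later step, call an agent *traveling* if its $\mathbf e$-velocity is nonzero. For two agents of the same row there are four possibilities.

- Neither travels. They then have their final $\mathbf e$-coordinates, which differ by at least $a$.
- Both travel in the same direction. They then keep their initial separation along $\mathbf e$.
- They travel in opposite directions. Their offsets then differ by at least $2$.
- Exactly one travels. In an odd step its absolute offset is $2$ and the other's is at most $1$. In an even step its absolute offset is at least $1$ and the other's is $0$.

In both cases the round is safe. It uses at most five updates per agent and at most $3M/k$ steps, and it lasts at most $2b'\sigma a$.

*4) Totals.* The numbers $b'\sigma$ sum to at most $2n$ over the digits of one axis. The whole motion therefore lasts $O(L+an)$, with an implied constant depending only on $D$. This is at most $T/2$ if we choose first $C_2$ and then $C$ large enough.

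Including the final stop, each agent makes at most $4+5(2D\ell-1)+1=10D\ell\le k$ updates. By (9), the number of steps is at most

$$4+3(2D\ell-1)M/k\le8D\ell M/k\le M/2.$$

Slow down each step so that its duration is the next multiple of $T/M$. This adds at most $T/2$ in total and preserves safety. Steps of equal duration remain equal, so no updates are added. ∎

**Remark 3:** The schedule is computed from the whole initial configuration. In the plane it does not require a common frame, provided that the agents share a clock, can exchange messages along $G$, and have local frames of equal handedness. Two neighbors obtain their relative rotation by comparing their measurements of the edge between them. One agent can then collect all positions along a spanning tree and distribute the schedule before any motion starts.

### B. A Distributed Event-Triggered Controller

A bounded number of updates can also be achieved without central planning. The agents drive along virtual streets, and an agent's trigger fires when it senses an empty parking spot in the right region.

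**Theorem 4.** *Suppose that the agents share a coordinate frame and a clock and know $L$. Suppose that each agent knows its own position and its own target $\mathbf y_i$, and senses other agents within distance $2$. There is a randomized controller without communication such that, for all safe configurations $\mathbf x(0)$ and $\mathbf y$ in $[0,L]^D$:*

1. *The motion is always safe and has speeds at most $1$. Each agent updates at most $C$ times, and only at even integer times.*
2. *With probability at least $1-\exp(-L^{1/4})$, we have $\mathbf x(t)=\mathbf y$ for all $t\ge CL$.*

*Proof.* *1) The grid.* Identify the physical grid $2\mathbb Z^D$ with $\mathbb Z^D$. In one *tick*, of duration $2$, an agent rests or moves to an adjacent grid point. Suppose that agents occupy distinct points before and after each tick, and that no two exchange places. Their physical distances then remain at least $\sqrt2$. The closest approach occurs when one agent enters a point that another leaves at a right angle.

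For $\mathbf z\in\mathbb Z^D$, the *tile* $\mathbf z$ is the set $4\mathbf z+\{-1,0,1,2\}^D$. A *$j$-street* is a line parallel to $\mathbf e_j$ through a point of $4\mathbb Z^D$. With the convention $\mathbf e_{D+1}=\mathbf e_1$, each tile has the following $2D+2$ kinds of *spots*:

- a start spot $4\mathbf z+\mathbf e_1+\mathbf e_2$ and a goal spot $4\mathbf z-\mathbf e_1-\mathbf e_2$;
- for each $j$, a departure spot $4\mathbf z+2\mathbf e_j-\mathbf e_{j+1}$ and an arrival spot $4\mathbf z+2\mathbf e_j+\mathbf e_{j+1}$, both serving the $j$-street of the tile.

The spots are distinct and lie on no street. Each is adjacent to a street point of its own tile.

Put $B=2\lceil C_3L^{1/4}\rceil$, for a large constant $C_3$. Let $n=gB$ be the least multiple of $B$ exceeding $6L+1$, so that $n=O(L)$. Group the tiles in $\{0,\dots,n-1\}^D$ into $g^D$ cubical *blocks* of $B^D$ tiles. A block is crossed by $B^{D-1}$ streets in each direction. Each of them has $B$ departure spots and $B$ arrival spots in the block.

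*2) Entering and leaving the grid.* Agent $i$ rounds $3\mathbf x_i(0)$ to a nearest integer vector and doubles the result to obtain its start tile. The physical position of that tile's start spot is within $8\sqrt D+2\sqrt2<17$ of $48\mathbf x_i(0)$. All agents move straight to these spots during a common interval of even length $O(L)$. At fraction $t$ of the move, the distance between two agents is at least

$$(1+47t)\|\mathbf x_i(0)-\mathbf x_j(0)\|-34t\ge1.$$

In particular, the start tiles are distinct. Goal tiles are defined from $\mathbf y_i$ in the same way, and the *final move* from the goal spots to $\mathbf y$ is safe by the same estimate. These tiles have even coordinates, so a block contains at most $(B/2)^D$ start tiles and at most $(B/2)^D$ goal tiles.

*3) Routes.* Each agent independently chooses a uniformly random intermediate block. Its route has $2D$ *legs*, along the axes $1,\dots,D,1,\dots,D$. The first $D$ legs change its block coordinates, one at a time, to those of the intermediate block. The last $D$ change them to those of its goal block. For each leg, the agent also chooses one of the $B^{D-1}$ available streets, uniformly and independently.

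A leg consists of the following phases, whose durations are fixed in advance.

*Transfer.* This phase has $(4B)^D$ time slots of $O(B)$ ticks each. An agent uses the slot indexed by its position within its block at the beginning of the phase. It follows streets inside the block, with $O(D)$ turns, to the beginning of its chosen street in that block. It drives along that street until it senses an empty departure spot beside it, and enters the spot. At most one agent per block moves at any time, and all others are off the streets. Hence the phase is safe.

*Drive.* All agents whose next block lies in the positive direction enter their streets at the same tick. They advance one grid point per tick. Once an agent is in its next block, it triggers at the first empty arrival spot beside it, and enters that spot. Agents on one street stay at least four points apart, so no two compete for a spot. The phase lasts $12n+2$ ticks and is then repeated for the negative direction. An agent already in its next block waits on its departure spot.

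After the last leg, one more transfer takes each agent to its own goal spot.

*4) Overflow.* An agent that finds no empty departure spot returns to its previous spot within its time slot and *withdraws*, that is, takes no part in later transfers and drives. An agent that finds no empty arrival spot in its block continues to the first empty one beyond it, and withdraws there.

Each street is used in two legs, by at most $n$ drivers in each. At most $2n$ of its arrival spots are therefore ever used. Thus every driver parks within $3n$ tiles of travel, and all tile coordinates stay in $(-2n,3n)$.

Just before the final move, withdrawn agents leave the area, one kind of spot at a time. Those on a given kind enter the street serving it together, using the $1$-street for start spots. They drive $6n$ tiles in the positive direction and enter spots of the same kind. These spots are distinct and empty, and they are far from the paths of the final move.

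The motion is therefore safe for every outcome of the random choices. There are $O(1)$ phases with $O(1)$ updates per agent in each. Their total duration is $O(n+B^{D+1})=O(L)$, because $D\le3$.

*5) Overflow is unlikely.* Consider the planned routes, which are independent across agents. After $j\le D$ legs, a given block can contain only agents from $g^j$ start blocks, each with probability $g^{-j}$. After $D+j$ legs, it can contain only agents bound for $g^{D-j}$ goal blocks, each with probability $g^{-(D-j)}$. In both cases the expected number of agents in the block is at most $(B/2)^D$.

Fix a leg, a block and a street. The number of agents planning to begin that leg there is a sum of independent indicators with mean at most $(B/2)^D/B^{D-1}\le B/4$. The same holds for the number planning to end it there. Each such number is at least $B$ with probability at most $(B/4)^B/B!\le(e/4)^B$.

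There are at most $4Dn^D$ such numbers, and $n\le8B^4$. For large $C_3$, all of them are less than $B$ except with probability at most

$$4D(8B^4)^D(e/4)^B\le\exp(-L^{1/4}).$$

On this event no agent withdraws, by induction on the legs. Indeed, consecutive legs use different axes, so the spots needed in a leg are empty when it begins. An agent can inspect all $B$ spots of the relevant kind on its street and in its block, and fewer than $B$ agents use them. All agents therefore reach their goal spots, and then $\mathbf y$. ∎

## VI. Discussion on Periodic Triggering and Zeno Behavior

Theorems 1 and 3 give the following comparison, since $K=O(1)$ under its assumptions.

**Corollary 1.** *Let $L=O(N^{1/D})$ and $T=CL$, with $C$ a sufficiently large constant. Consider single integrators, safe starting points in $[0,L]^D$, and a formation on a connected graph with a safe realization in $[0,L]^D$. As $N\to\infty$, the following hold for all but a vanishing fraction of the labelings.*

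1. *The least number of updates per agent with which a synchronous execution reaches the formation is $\Theta(\log N)$.*
2. *With $M=\lceil\log^2N\rceil$ instants, the least average number of updates per agent is $\Theta(\log N/\log\log N)$.*
3. *A bounded number of updates per agent is achievable if and only if $M\ge N^{\Omega(1)}$.*

The deadline in Corollary 1 has optimal order. To see this, suppose that (2) holds at a time $T'$ with $1\le T'\le L$. Along a spanning tree, each agent must then start in a given shell of thickness $O(T')$ about its parent's starting point. This allows at most $N(CT'L^{D-1})^{N-1}$ labelings, which is a vanishing fraction unless $T'=\Omega(N^{1/D})$.

A synchronous controller can trade time for updates, but the cost is polynomial. With a fixed number $k$ of updates, Theorem 1 forces $T\ge N^{1/D+c/k}$ for large $N$ and almost every labeling.

To exclude Zeno behavior, the authors of [1] suggest checking the trigger only periodically, as in [21]. With period $h$ there are $M=\lceil T/h\rceil$ possible instants, so Corollary 1 gives the unavoidable cost of this restriction. For fixed $0<\varepsilon<1$, the period $h=T/\lceil N^\varepsilon\rceil$ still admits a schedule with $O(1/\varepsilon)$ updates per agent. A period $h=T/N^{o(1)}$ forces an unbounded number. The controller of Theorem 4 has no Zeno behavior, since its inter-event times are at least twice the time needed to cover $\delta_{\min}$ at full speed.

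## VII. Conclusions

Under a speed limit and all-pairs collision avoidance, the cost of reaching a formation from a typical labeling is governed by $k\log(KM/k)\asymp\log N$, once $k$ and $T/L$ exceed constants. An update conveys $O(\log K)$ bits through the new input and $O(1+\log(M/k))$ bits through its timing, while the formation requires of order $\log N$ bits per agent. At constant density and in time of optimal order, distributed triggering therefore improves on every synchronous controller by an unbounded factor.

Three questions remain open. The first is whether Theorem 4 holds without a common frame and clock. The second is whether the dependence on $r$ in Theorem 2 is sharp. The third is whether Theorem 2 extends from straight-line nominal motion to the distance-based gradient law of [1].
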